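# The sparsest solution of a Gaussian LCP: sharp thresholds and a projection algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the sparsest solution of the linear complementarity problem LCP$(q,M)$ with $M=I-W$, where $W$ has independent $N(0,\sigma^2/n)$ entries, $\sigma$ is fixed and $n\to\infty$. The vector $q$ is deterministic. Its empirical distribution converges, with second moments, to a law that gives positive mass to the negative axis. We find two explicit thresholds $\sqrt2\le\sigma_c$ such that the following holds with probability tending to one. For $\sigma<\sqrt2$ there is exactly one solution. For $\sqrt2<\sigma<\sigma_c$ there are exponentially many solutions, and exactly one of them has at most $n/\sigma^2$ nonzero entries. In both ranges the projection iteration started at the origin converges linearly to the sparsest solution. For $\sigma>\sigma_c$ no solution has at most $n/\sigma^2$ nonzero entries. As an application, we prove the predicted transition at $\sigma=\sqrt2$ from one equilibrium to exponentially many, for symmetric bimatrix games with payoff matrix $W-I$ and for Lotka–Volterra systems with independent Gaussian interactions and sufficiently strong mean competition.

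**Keywords** Linear complementarity problems · Sparse solutions · Random matrices · Phase transition · Projection algorithm · Convergence

## 1 Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,M)$ asks for a point of

$$\mathrm{SOL}(q,M)=\{x:\ x\ge0,\ Mx+q\ge0,\ x^T(Mx+q)=0\}.$$

A sparsest solution is a minimizer of

$$\min\ \|x\|_0\quad\text{s.t.}\quad x\in\mathrm{SOL}(q,M),\tag{1.1}$$

where $\|x\|_0$ counts the nonzero entries of $x$.

Motivated by bimatrix games and portfolio selection, Shang, Zhang, Peng and Zhou [17] approached this NP-hard problem through the equation $x=[x-(Mx+q)]_+$. Their algorithm alternates a projection step with half thresholding, and it returned very sparse solutions on random positive semidefinite instances. Their convergence theorem needs an unverified condition on the step sizes, and it does not show that the limit is sparsest. Guarantees for (1.1) are known for Z-matrices [18] and under restricted isometry conditions [10]. The Newton method of [21] has a convergence theory for positive semidefinite matrices.

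This leaves three questions about a typical problem that is not monotone. How sparse is its sparsest solution? How many other solutions are there? Can a projection method find the sparsest one? We study these questions for the nonsymmetric ensemble

$$M=I-W,\qquad W_{ij}\ \text{independent}\ N(0,\sigma^2/n),\tag{1.2}$$

which is indefinite with high probability when $\sigma>1/\sqrt2$.

Suppose that the entries of $q$ have a limiting distribution, with convergent second moments and positive mass below zero. Theorem 2.1 gives three phases, separated by $\sqrt2$ and an explicit number $\sigma_c\ge\sqrt2$. With high probability:

- Below $\sqrt2$ the solution is unique.
- Between $\sqrt2$ and $\sigma_c$ there are exponentially many solutions, and exactly one has $\|x\|_0\le n/\sigma^2$.
- Above $\sigma_c$ no solution has $\|x\|_0\le n/\sigma^2$. If the limiting mean of $q$ is nonpositive, there is no solution at all.

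In the first two phases we determine the optimal value of (1.1) up to $o(n)$. We also show that its minimizer is the limit of

$$x^0=0,\qquad x^{k+1}=[x^k-(Mx^k+q)]_+.\tag{1.3}$$

This is the projection step of [17] with unit step size and no thresholding.

Sparse solutions of other random problems were studied in [4, 9]. For constant $q$, the ensemble (1.2) describes equilibria of random games and ecosystems. Opper and Diederich [15] and Bunin [7] predicted a transition at $\sigma=\sqrt2$ by methods of statistical physics. Ros et al. [16] computed the typical number of equilibria above it by the replica method. The closest rigorous results [11, 13] give existence, uniqueness and the limiting distribution of the solution in the positive definite range $\sigma<1/\sqrt2$; see [1] for symmetric matrices. Expected numbers of equilibria in related models were computed in [12, 20], and second moment results for isotropic fields on the sphere appear in [14, 19]. To our knowledge, neither uniqueness up to $\sqrt2$ nor exponential multiplicity with high probability had been proved for (1.2).

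Our proofs use the Kac–Rice formula [2] and Bolthausen's conditioning technique [6]. Analyzing an iteration under the conditional law in the Kac–Rice formula is an idea we take from [8]. Two further devices give the multiplicity result. We weight each solution by the reciprocal of its Jacobian determinant, which makes the limiting second moment explicit. We then prove a zero–one law that turns positive probability into probability tending to one.

Section 2 states the main theorem, and Section 3 develops the counting tools. Section 4 analyzes the algorithm. Section 5 proves exponential multiplicity and completes the proof. Section 6 treats games and Lotka–Volterra systems.

## 2 The random model and its thresholds

We write $z_+$ and $z_-$ for the positive and negative parts of $z$, and $\mathbf 1$ for the all-ones vector. "With high probability" (w.h.p.) means with probability tending to one. Constants $C,c>0$ do not depend on $n$.

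**Assumption A** The number $\sigma>0$ is fixed and $M$ is given by (1.2). The vector $q\in\mathbb R^n$ is deterministic. The empirical distribution of its entries converges, weakly and in second moment, to the law of a random variable $Q$.

This assumption is in force throughout. Let $Z$ be standard normal and independent of $Q$, with density $\varphi$ and distribution function $\Phi$. For $\tau\ge0$ put

$$H(\tau)=\mathbb E(Z-\tau Q)_+^2,\qquad \alpha(\tau)=\mathbb P(Z>\tau Q).$$

Gaussian integration by parts gives

$$\mathbb E[Z(Z-\tau Q)_+]=\alpha(\tau),\qquad H(\tau)=\alpha(\tau)+\tfrac12\tau H'(\tau).\tag{2.1}$$

Suppose that $\mathbb P(Q<0)>0$. Then $H$ is positive, strictly convex and tends to infinity. Also $H(0)=1/2$ and $H'(0)=-\sqrt{2/\pi}\,\mathbb EQ$. Define

$$\sigma_c=\Big(\min_{\tau\ge0}H(\tau)\Big)^{-1/2}.$$

Thus $\sigma_c\ge\sqrt2$, with strict inequality exactly when $\mathbb EQ>0$. For example, if one percent of the entries of $q$ equal $-1$ and the others equal $1$, then $\sigma_c\approx4.4$.

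By convexity and (2.1), the equation $\sigma^2H(\tau)=1$ behaves as follows.

- If $\sigma<\sigma_c$, it has a largest solution $\tau_s>0$, and $\sigma^2\alpha(\tau_s)<1$. If $\sigma<\sqrt2$, this is the only solution.
- If $\sqrt2<\sigma<\sigma_c$, it has exactly one further solution $\tau_d>0$, and $\sigma^2\alpha(\tau_d)>1$.
- If $\sigma>\sigma_c$, it has no solution.

Finally, set $\Sigma(u)=0$ for $u\le1$ and

$$\Sigma(u)=\frac{u\log u-u+1}{2\sigma^2}>0\quad\text{for }u>1.$$

**Theorem 2.1** *Let Assumption A hold, let $\mathbb P(Q<0)>0$, and fix $\varepsilon>0$. The following statements hold w.h.p.*

(i) *If $\sigma<\sigma_c$ and $\sigma\ne\sqrt2$, exactly one solution $x^*$ has $\|x^*\|_0\le n/\sigma^2$. It is the unique minimizer of (1.1), and $\big|\|x^*\|_0/n-\alpha(\tau_s)\big|\le\varepsilon$. For some constants $C$ and $\vartheta<1$, the iterates (1.3) satisfy*
$$\|x^k-x^*\|\le C\vartheta^k\sqrt n\quad\text{for all }k,$$
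*and they have the same support as $x^*$ for all $k\ge C\log n$.*

(ii) *If $\sigma<\sqrt2$, then $\mathrm{SOL}(q,M)=\{x^*\}$.*

(iii) *If $\sqrt2<\sigma<\sigma_c$, there are at least $\exp\big(n[\Sigma(\sigma^2\alpha(\tau_d))-\varepsilon]\big)$ solutions.*

(iv) *If $\sigma>\sigma_c$, no solution has $\|x\|_0\le n/\sigma^2$. If also $\mathbb EQ\le0$, so that $\sigma_c=\sqrt2$, then $\mathrm{SOL}(q,M)=\emptyset$.*

In the proofs we use the variable $v=\tau^{-2}$, and we impose no sign condition on $Q$ unless one is stated. Let

$$\Psi(v)=\sigma^2\,\mathbb E(\sqrt vZ-Q)_+^2,\qquad\text{so that}\qquad\Psi'(v)=\sigma^2\alpha(v^{-1/2}).$$

A *root* is a number $v_*>0$ with $\Psi(v_*)=v_*$, that is, $\sigma^2H(v_*^{-1/2})=1$. We write $u_*=\Psi'(v_*)$. The root is *stable* if $u_*<1$ and *unstable* if $u_*>1$.

## 3 Counting fixed points

### 3.1 The Kac–Rice formula

Since $x-(Mx+q)=Wx-q$, the map $z\mapsto z_+$ is a bijection from the fixed points of

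$$T(z)=Wz_+-q$$

onto $\mathrm{SOL}(q,M)$. Let $\mathrm{Fix}(W)$ be the set of fixed points with $z_+\ne0$. For any $z$ with $x=z_+\ne0$, write

$$S=\{i:z_i>0\},\quad u(z)=\frac{\sigma^2|S|}{n},\quad v(z)=\frac{\sigma^2\|x\|^2}{n},\quad \xi(z)=\frac{z+q}{\sqrt{v(z)}},\quad\hat x=\frac{x}{\|x\|}.$$

For a second point $z'$ we use primes, and we put $\omega(z,z')=\hat x^T\hat x'\in[0,1]$.

Let $\gamma$ denote the standard Gaussian density in any dimension. The density of $Wx$ at $z+q$ is

$$p(z)=v(z)^{-n/2}\gamma(\xi(z)).$$

Let $\mathbb P_z$ be the law of $W$ given $Wx=z+q$. Under $\mathbb P_z$,

$$W=\tilde W(I-\hat x\hat x^T)+b\hat x^T,\qquad b=\frac{z+q}{\|x\|}=\frac{\sigma\xi(z)}{\sqrt n},\tag{3.1}$$

where $\tilde W$ has the law of $W$ in (1.2).

Almost surely every $M_{SS}$ is nonsingular, so each support carries at most one solution. Almost surely no point of $\mathrm{Fix}(W)$ has a zero coordinate, because the rows outside $S$ are independent of $M_{SS}$. On each open orthant with $S\neq\emptyset$, the field $z-T(z)$ is affine, Gaussian and nondegenerate, with Jacobian determinant $\det M_{SS}$. The Kac–Rice formula [2, Theorems 6.2 and 6.4] therefore gives, for measurable $f\ge0$,

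$$\mathbb E\sum_{z\in\mathrm{Fix}(W)}f(z,W)=\int p(z)\,\mathbb E_z\big[|\det M_{SS}|\,f(z,W)\big]\,dz.\tag{3.2}$$

We also need the version for pairs. For $\rho\in[0,1]$, let $W'=\rho W+\sqrt{1-\rho^2}\,W''$, with $W''$ an independent copy of $W$, and let $M'=I-W'$. Let $p_\rho(z,z')$ be the density of $(Wx,W'x')$ at $(z+q,z'+q)$, and let $\mathbb P_{z,z'}$ be the corresponding conditional law. If $f\ge0$ vanishes when $\omega=1$, then

$$\mathbb E\sum_{z\in\mathrm{Fix}(W),\ z'\in\mathrm{Fix}(W')}f=\iint p_\rho\;\mathbb E_{z,z'}\big[|\det M_{SS}\det M'_{S'S'}|\,f\big]\,dz\,dz'.\tag{3.3}$$

### 3.2 Determinants

**Lemma 3.1** *Let $A$ be a $k\times k$ matrix with independent Gaussian rows and mean $B$, where $k\le n$. Put $u=\sigma^2k/n$.*

(a) *Suppose that each row has covariance at most $(\sigma^2/n)I$, and let $s_i$ be the singular values of $B$. Then $\mathbb E(\det A)^2\le L\prod_i\max(1,s_i)^2$. Here $L\le3ne^{2n\Sigma(u)}$, and $L\le1/(1-u)$ if $u<1$.*

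(b) *Suppose that each row has covariance $(\sigma^2/n)I$, that $B$ differs from an orthogonal matrix by a matrix of rank at most $3$, and that $u\to u_*>1$. For every $\varepsilon>0$, we have $|\det A|\ge e^{n(\Sigma(u_*)-\varepsilon)}$ w.h.p., uniformly in $B$.*

*Proof* Put $a=n/\sigma^2$.

(a) The squared determinant is convex in each row, so we may increase the covariances to $I/a$. By orthogonal invariance we may then take $B$ diagonal. Distinct monomials in the expansion of the determinant are orthogonal, which gives

$$\mathbb E(\det A)^2=\sum_{J\subseteq\{1,\dots,k\}}|J|!\,a^{-|J|}\prod_{i\notin J}s_i^2.$$

So we may take $L=\sum_{j\le k}\frac{k!}{(k-j)!}a^{-j}\le\sum_{j\le k}u^j$. This settles the case $u\le1$. For $u>1$, Stirling's bound gives $L\le k!\,a^{-k}e^a\le3n\,e^{2n\Sigma(u)}$.

(b) There is an orthogonal projection $P$ of corank at most $3$ with $\|By\|\ge\|Py\|$ for all $y$. For an independent standard Gaussian vector $g$,

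$$\frac{\mathbb P_g(\|A^{-1}g\|\le n^4)}{|\det A|}=\int_{\|y\|\le n^4}\gamma(Ay)\,dy.$$

The expectation of $\gamma(Ay)$ is the $N(0,(1+\|y\|^2/a)I)$ density at $By$. Write $y=t\theta$ with $\|\theta\|=1$, and let $\ell=t^2/(1+t^2/a)\le\min(a,t^2)$. The expectation of the integral is then at most

$$\frac{2}{2^{k/2}\Gamma(k/2)}\int_0^{n^4}\ell^{k/2}e^{-\ell/2}\;\mathbb E_\theta e^{\ell\|(I-P)\theta\|^2/2}\;\frac{dt}{t},$$

where $\theta$ is uniform on the sphere. The moments of $k\|(I-P)\theta\|^2$ are at most those of a $\chi^2_3$ variable. Hence the inner expectation is at most $(1-1/u)^{-3/2}$. The function $\ell^{k/2-1}e^{-\ell/2}$ increases on $[0,a]$ for large $n$. By Stirling's formula, the whole expression is at most $n^{C}e^{-n\Sigma(u)}$.

Each row of $A$ lies within $n^{-2}$ of the span of the others with probability at most $Cn^{-3/2}$. So w.h.p. $\|A^{-1}\|\le n^{5/2}$, and then $\mathbb P_g(\|A^{-1}g\|\le n^4)\ge1/2$. Markov's inequality finishes the proof. □

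If $Wx=z+q$, then $M_{SS}x_S=-q_S$. The determinant of $M_{SS}$ is therefore zero when $q_S=0$. Otherwise let the columns of $U$ and $V$ be orthonormal bases of $q_S^\perp$ and $x_S^\perp$ in $\mathbb R^S$. Then

$$|\det M_{SS}|=\frac{\|q_S\|}{\|x\|}\,\big|\det(U^TM_{SS}V)\big|.\tag{3.4}$$

Under $\mathbb P_z$, the last matrix has independent entries of variance $\sigma^2/n$ and mean $U^TV$. This mean has norm at most $1$, and it differs from an orthogonal matrix by rank at most one. Lemma 3.1(a) gives

$$\big(\mathbb E_z(\det M_{SS})^2\big)^{1/2}\le C\sqrt{n/v(z)}\;e^{n\Sigma(u(z))}.\tag{3.5}$$

Since the rows of $W$ are independent under $\mathbb P_z$, we also have

$$\mathbb E_z\det M_{SS}=1-\hat x^Tb=-\frac{q^Tx}{\|x\|^2}.\tag{3.6}$$

### 3.3 Typical points

Let $g\in\mathbb R^{n\times k}$ have rows $g_i$. Let $d(g)$ be the quadratic Wasserstein distance between the empirical distribution of the points $(q_i,g_i)$ and the law of $(Q,\mathbf Z)$, where $\mathbf Z\sim N(0,I_k)$ is independent of $Q$. We use three standard facts.

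**(D1)** The function $d$ is $n^{-1/2}$-Lipschitz, and $d(gO)\le d(g)$ if $O$ has orthonormal columns.

**(D2)** If $d(g)\to0$ and we append a fixed number of independent standard Gaussian columns, then $d\to0$ in probability. This includes the case $k=0$.

**(D3)** If $d(g)\to0$, then $\frac1n\sum_if(\theta,q_i,g_i)\to\mathbb Ef(\theta,Q,\mathbf Z)$ uniformly for $\theta$ in a compact set. Here $f$ must grow at most quadratically, uniformly in $\theta$, and for each $\theta$ it must be jointly continuous at $(\theta,Q,\mathbf Z)$ almost surely.

By Gaussian concentration, we can fix $\delta_n\to0$ with $\delta_n\ge n^{-1/4}$ such that

$$\mathbb P\big(d(g)>\delta_n/2\big)\le e^{-\sqrt n}\tag{3.7}$$

for standard Gaussian $g$ with one or two columns. Call $z$ *typical* if $d(\xi(z))\le\delta_n$.

With $\tau=v(z)^{-1/2}$, every $z$ satisfies the identity $\frac{\sigma^2}{n}\sum_i(\xi_i-\tau q_i)_+^2=1$. Fix $v_0>0$. By (D3) and (2.1), uniformly over typical $z$ with $v(z)\ge v_0$,

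$$\sigma^2H(\tau)=1+o(1),\qquad u(z)=\sigma^2\alpha(\tau)+o(1),\qquad \hat x^Tb=\sigma^2\alpha(\tau)+o(1).\tag{3.8}$$

If $\sigma\ne\sqrt2$, then $\sigma^2H(0)\neq1$, so $v(z)$ lies within $o(1)$ of a root.

Now let $v_*$ be a stable or unstable root. Fix a compact interval $\mathcal I\subset(0,\infty)$ that has $v_*$ in its interior and contains no other root. Put

$$\mathcal T_*=\{z\ \text{typical}:\ v(z)\in\mathcal I\}.$$

On $\mathcal T_*$ we have $v(z)=v_*+o(1)$, and both $u(z)$ and $\hat x^Tb$ equal $u_*+o(1)$. For $z,z'\in\mathcal T_*$ and fixed $t>0$,

$$\frac{\#\{i:|z_i|\le t\}}{n}\le\frac{t}{\sqrt{v_*}}+o(1),\qquad\frac{\|x-x'\|^2}{n}=\frac{2v_*}{\sigma^2}\big(1-\omega(z,z')\big)+o(1).\tag{3.9}$$

Let $(Z,Z_r)$ be standard normal variables with correlation $r$, jointly Gaussian and independent of $Q$. Define

$$\Omega(v,v',r)=\frac{\sigma^2\,\mathbb E[(\sqrt vZ-Q)_+(\sqrt{v'}Z_r-Q)_+]}{\sqrt{\Psi(v)\Psi(v')}},\qquad\psi(r)=\Omega(v_*,v_*,r).$$

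The Hermite expansion, taken conditionally on $Q$, shows that $\psi$ is a power series with nonnegative coefficients and that

$$\psi(0)>0,\qquad\psi(1)=1,\qquad\psi'(1)=u_*.\tag{3.10}$$

**Lemma 3.2** *We have $\int_{\mathcal T_*}p\to|1-u_*|^{-1}$. Moreover, fix $\rho\in[0,1]$ and $\omega_1\in(0,1)$, and let $J_\rho$ be the integral of $p_\rho$ over the pairs in $\mathcal T_*\times\mathcal T_*$ with $\omega\le\omega_1$.*

(a) *If $\psi(\rho\omega)=\omega$ has no solution in $[0,\omega_1]$, then $J_\rho\le Cn^3e^{-\sqrt n}$.*

(b) *Suppose that it has exactly one solution $\bar\omega$ there, with $0<\bar\omega<\omega_1$ and $\rho\psi'(\rho\bar\omega)<1$. Then*
$$J_\rho\to\frac{1}{(1-u_*)^2\,\big(1-\rho\psi'(\rho\bar\omega)\big)}.$$

*Proof* We treat pairs first. For $\theta=(v,v',\omega)\in\Theta=\mathcal I^2\times[0,\omega_1]$ and $g,h\in\mathbb R^n$, put $r=\rho\omega$ and

$$\zeta(\theta;g,h)=\Big(\sqrt v\,g-q,\ \sqrt{v'}\big(rg+\sqrt{1-r^2}\,h\big)-q\Big).$$

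Given $(z,z')$, let $\theta(z,z')=(v(z),v(z'),\omega(z,z'))$. Define $(g,h)$ by $\zeta(\theta(z,z');g,h)=(z,z')$. Then

$$p_\rho=\Delta^{-n/2}\gamma(g)\gamma(h),\qquad\Delta=vv'(1-r^2).$$

Cover $\Theta$ by $O(n^3)$ boxes of side at most $1/n$. On each box, $p_\rho$ is at most a constant times a fixed Gaussian density. This density is obtained by freezing $\theta$ and multiplying the covariance by $1+C/n$. Its standardized variables equal $(g,h)$ times a $2\times2$ matrix $I+O(1/n)$. By (D1) and (3.7), the pairs with $d(g,h)>\delta_n$ contribute at most $Cn^3e^{-\sqrt n}$.

Now let $d(g,h)\le\delta_n$. The preimages of $(g,h)$ correspond to the fixed points in $\Theta$ of the Lipschitz map

$$F(\theta)=\theta\big(\zeta(\theta;g,h)\big).$$

These preimages lie in $\mathcal T_*\times\mathcal T_*$ by (D1). By (D3), $F$ and its almost everywhere defined derivative converge uniformly to

$$F_\infty(\theta)=\big(\Psi(v),\Psi(v'),\Omega(v,v',\rho\omega)\big)$$

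and its derivative. In case (a), $F_\infty$ has no fixed point, so $F$ has none for large $n$.

In case (b), the only fixed point of $F_\infty$ is $(v_*,v_*,\bar\omega)$. At this point $I-DF_\infty$ is triangular, with diagonal entries $1-u_*$, $1-u_*$ and $1-\rho\psi'(\rho\bar\omega)$. Near it, $\theta-F(\theta)$ is a small Lipschitz perturbation of an invertible affine map. By the contraction principle, $F$ has exactly one fixed point for large $n$, and this point tends to $(v_*,v_*,\bar\omega)$.

By the identity $\det(I-AB)=\det(I-BA)$, the Jacobian determinant of $(z,z')\mapsto(g,h)$ is $\Delta^{-n/2}\det(I-DF)$. Changing variables and using (3.7) proves (b).

The first assertion follows from the same argument with the single parameter $v$, the map $z\mapsto\xi(z)$, and $F_\infty=\Psi$. □

### 3.4 Regions without solutions

**Proposition 3.3** *Fix $v_0>0$. W.h.p., every $z\in\mathrm{Fix}(W)$ with $v(z)\ge v_0$ has the following properties.*

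(a) *If $u(z)\le1+n^{-1/2}$, then $z$ is typical.*

(b) *If $\sigma<\sqrt2$, then $u(z)\le1+n^{-1/2}$.*

(c) *If $\sigma>\sqrt2$, $\mathbb EQ\le0$ and $\mathbb P(Q<0)>0$, then $u(z)\le1+n^{-1/2}$.*

*Proof* Let $v_j=v_0(1+1/n)^j$. Let $B_{s,j}$ be the set of $z$ with $|S|=s$ and $v_{j-1}\le v(z)<v_j$. On this set $p\le\sqrt e\,p_j$, where $p_j$ is the density of $N(-q,v_jI)$. Note that $\sum_jv_j^{-1/2}=O(n)$.

Let $B\subseteq\{z:v(z)\ge v_0\}$ and let $\mathcal E$ be an event. By (3.2), (3.5) and the Cauchy–Schwarz inequality,

$$\mathbb P\big(\mathcal E,\ \mathrm{Fix}(W)\cap B\ne\emptyset\big)\le Cn^3\sup_{s,j}\ e^{n\Sigma(u)}\int_{B\cap B_{s,j}}\mathbb P_z(\mathcal E)^{1/2}\,p_j(z)\,dz,\tag{3.11}$$

where $u=\sigma^2s/n$. In each case we show that the supremum is at most $Ce^{-c\sqrt n}$ when $B$ is the set of violating points. In (a) and (b), $\mathcal E$ is the sure event. Write $\tau=v_j^{-1/2}$ and $m=-\tau q$, so that $\tau z\sim N(m,I)$ under $p_j$.

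(a) Here $n\Sigma(u)=O(1)$. On $B_{s,j}$ we have $\xi(z)=(1+O(1/n))(\tau z-m)$. The claim follows from (D1) and (3.7).

(b) Let $u>1+n^{-1/2}$. Put $f(t)=1$ for $t\le0$ and $f(t)=ue^{-(u-1)t^2/2}$ for $t>0$. For real $a$,

$$\frac{d}{da}\mathbb Ef(a+Z)=(u-1)\varphi(a)\Big(1-\int_0^\infty ut\,e^{-ut^2/2+at}\,dt\Big).$$

This has the sign of $-a$. Hence

$$\mathbb Ef(a+Z)\le\mathbb Ef(Z)=\frac{1+\sqrt u}{2}\le e^{(u-1)/4}.$$

On $B_{s,j}$,

$$\prod_if(\tau z_i)\ge\exp\Big(\frac{n}{\sigma^2}\Big[u\log u-\frac{u-1}2\Big]\Big).$$

Markov's inequality and $u\log u\ge u-1$ now give

$$e^{n\Sigma(u)}\int_{B_{s,j}}p_j\le\exp\Big(n\Big[\frac{u-1}{4}-\frac{u\log u}{2\sigma^2}\Big]\Big)\le\exp\Big(-\sqrt n\Big[\frac1{2\sigma^2}-\frac14\Big]\Big).$$

(c) Take $\mathcal E=\{|\mathbf 1^TW\mathbf 1|\le n^{3/4}\}$, which holds w.h.p. Let $u>1+n^{-1/2}$ and $\lambda=u^{-1/2}$. Substitute $\tau z=\lambda g_+-g_-$. On $B_{s,j}$ this gives

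$$e^{n\Sigma(u)}p_j(z)\,dz\le\gamma(g)\exp\big(m^T(\lambda g_+-g_-)-\|m\|^2/2\big)\,dg.\tag{3.12}$$

The total mass of the right side is $\prod_iG_\lambda(m_i)$, where

$$G_\lambda(a)=e^{-a^2/2}\,\mathbb Ee^{a(\lambda Z_+-Z_-)}.$$

This function is log-convex in $\lambda$, and $G_1=1$. So $\log G_\lambda\le(1-\lambda)\log G_0$. Next,

$$G_0(a)=\Phi(-a)+\tfrac12e^{-a^2/2}<e^{-a/\sqrt{2\pi}}\qquad(a\ne0).$$

For $a<0$ this follows from $\Phi(-a)\le\frac12+|a|/\sqrt{2\pi}$. For $a>0$ it follows from $G_0(a)\le e^{-a^2/2}$, which gives $(\log G_0)'(a)\le-1/\sqrt{2\pi}-a/2$.

Consequently $\mathbb E\log G_0(-\tau Q)<0$ for every $\tau>0$. Fix $\tau_1>0$. By (D3), the mass in (3.12) is at most $e^{-c(1-\lambda)n}\le e^{-c'\sqrt n}$, uniformly for $\tau_1\le\tau\le v_0^{-1/2}$.

It remains to treat $\tau<\tau_1\le1$. Since $\mathbb Ee^{2\|m\|\|g\|}\le e^{C\tau_1n}$, the Cauchy–Schwarz inequality bounds the term in (3.11) by

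$$e^{C\tau_1n}\Big(\int_{z\in B_{s,j}}\mathbb P_z(\mathcal E)\,\gamma(g)\,dg\Big)^{1/2}.$$

Suppose that $d(g)$ and $\tau$ are at most a small constant $\delta$. Then $s/n$ is close to $1/2$, and $\lambda$ is close to $\lambda_0=\sqrt2/\sigma<1$. Moreover,

$$\frac1n\,\mathbb E_z[\mathbf 1^TW\mathbf 1]=\frac{\mathbf 1^T(z+q)\;\mathbf 1^Tx}{n\|x\|^2}$$

is close to $(\lambda_0-1)/(\pi\lambda_0)<0$. The conditional variance of $\mathbf 1^TW\mathbf 1$ is at most $\sigma^2n$, so $\mathbb P_z(\mathcal E)\le e^{-cn}$. Also $\mathbb P(d(g)>\delta)\le e^{-cn}$. These constants do not depend on $\tau_1\le\delta$. Choosing $\tau_1$ small completes the proof. □

## 4 Algorithm and convergence

In the variable $z$, the iteration (1.3) takes the following form.

> **Projection Algorithm**
>
> **Input:** $M=I-W$ and $q$.
>
> **Step 0.** Set $x^0=0$ and $k=0$.
>
> **Step 1.** Compute $z^{k+1}=Wx^k-q$ and $x^{k+1}=z^{k+1}_+$.
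>
> **Step 2.** Increase $k$ by one and return to Step 1.

In this section $\mathbb P(Q<0)>0$, $\sigma<\sigma_c$, and $v_*=\tau_s^{-2}$ is the stable root. It is the smallest root. Statements made under $\mathbb P_z$ hold uniformly in $z\in\mathcal T_*$.

We use the conditioning principle of [6]. If $e_1,e_2,\dots$ are orthonormal and each $e_l$ is a function of $\tilde We_1,\dots,\tilde We_{l-1}$, then the vectors $\tilde We_l$ are independent $N(0,(\sigma^2/n)I)$.

**Lemma 4.1** *Fix $j\ge1$ and $\varepsilon>0$. Let $R=\tilde W\Pi_j\cdots\tilde W\Pi_1$, where the $\Pi_l$ are deterministic orthogonal projections, and let $a,a'$ be deterministic unit vectors. There is $\beta=\beta(j,\varepsilon,\sigma)>0$ such that w.h.p.*

$$|a^TRa'|\le\varepsilon,\qquad\|(Ra')_K\|\le\varepsilon,\qquad\|R_{KK'}\|\le\varepsilon$$

*for all index sets $K,K'$ of size at most $\beta n$.*

*Proof* Orthonormalize the $j$ vectors to which $\tilde W$ is applied when computing $Ra'$. The conditioning principle gives

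$$|a^TRa'|\le\|\tilde W\|^{j-1}\,\sigma\chi/\sqrt n,$$

where $\chi^2$ has the $\chi^2_j$ law. Since $\mathbb P(\|\tilde W\|>3\sigma)\le e^{-cn}$, we get $\mathbb P(|a^TRa'|>\varepsilon/2)\le e^{-cn}$ for large $n$, uniformly in $a$ and $a'$.

Take a $1/4$-net of the unit sphere on each support of size $\lfloor\beta n\rfloor$. These nets have $\exp(O(\beta\log(1/\beta))n)$ points in total. A union bound proves the lemma for small $\beta$. □

A single step of $T$ need not be a contraction near a solution. The next lemma shows that a fixed number of steps contracts the distance to it.

**Lemma 4.2** *There are constants $\eta,C>0$ and $\vartheta<1$ such that, w.h.p. under $\mathbb P_z$, we have $\|W\|\le4\sigma$ and*

$$\|T^k(y)-z\|\le C\vartheta^k\|y-z\|\quad\text{for all }k\text{ and all }y\text{ with }\|y-z\|\le\eta\sqrt n.$$

*Proof* The norm bound follows from (3.1), because $\|\tilde W\|\to2\sigma$ and $\|b\|\to\sigma$.

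Let $D$ be the coordinate projection onto $S$. Put $\Pi=D-\hat x\hat x^T$, $X=\tilde W\Pi$ and

$$A=WD=X+b\hat x^T.$$

Bai and Yin [3] proved that $\limsup_m\|(G/\sqrt m)^j\|\le j+1$ almost surely for fixed $j$, where $G$ is an $m\times m$ standard Gaussian matrix. Apply this to $\Pi\tilde W\Pi$ on the range of $\Pi$. For each fixed $j$ we obtain $\|X^j\|\le C(j+1)u_*^{j/2}$ w.h.p., with $C$ independent of $j$.

We have $\hat x^Tb\to u_*$, and $\hat x^TX^jb\to0$ in probability for $j\ge1$ by Lemma 4.1. Expanding the power of $A$ therefore gives, in operator norm,

$$A^j=X^j+\sum_{l+l'\le j-1}u_*^{\,j-1-l-l'}X^lb\,\hat x^TX^{l'}+o(1).$$

Hence w.h.p.

$$\|A^j\|\le C(j+1)^4u_*^{j/2},\tag{4.1}$$

again with $C$ independent of $j$.

For fixed $j$ and $\varepsilon$, there is also $\beta>0$ such that w.h.p.

$$\|(A^jW)_{KK'}\|\le\varepsilon\quad\text{whenever }|K|,|K'|\le\beta n.\tag{4.2}$$

To see this, expand $A^jW$ using (3.1). Lemma 4.1 covers the term that does not contain $b$. Every other term is $X^lb$ times a row vector of bounded norm. The norm of $(X^lb)_K$ is small by Lemma 4.1 if $l\ge1$, and by the typicality of $z$ if $l=0$.

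For any $y$ we can write

$$T(y)-z=(A+W\Lambda)(y-z).$$

Here $\Lambda$ is diagonal with entries in $[-1,1]$, and it is supported on the indices where exactly one of $y_i,z_i$ is positive. Each such index satisfies $|z_i|\le|y_i-z_i|$. By (3.9), there are at most $\beta n$ of them if $\|y-z\|\le\eta'\sqrt n$ and $\eta'=\eta'(\beta)$ is small.

Now expand a product of $k_0$ factors $A+W\Lambda_l$. By (4.1), the terms with at most one $\Lambda$ have total norm at most $C(k_0+1)^9u_*^{k_0/2}$. Choose $k_0$ so that this is at most $1/4$. Every remaining term contains a factor $\Lambda A^jW\Lambda'$ with $j\le k_0$. By (4.2), we can choose $\beta$ so that these terms also have total norm at most $1/4$.

Take $\eta=\eta'(1+4\sigma)^{-k_0}$. If $\|y-z\|\le\eta\sqrt n$, the first $k_0$ iterates stay within $\eta'\sqrt n$ of $z$. Thus $\|T^{k_0}(y)-z\|\le\frac12\|y-z\|$, and the lemma follows by repeating this step. □

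**Lemma 4.3** *For every $\eta>0$ there is a fixed $k$ such that the iterates of the algorithm satisfy $\|z^k-z\|\le\eta\sqrt n$ w.h.p. under $\mathbb P_z$.*

*Proof* For $k\ge1$, put $\nu_k=\sigma^2\|x^k\|^2/n$ and $r_k=\hat x^Tx^k/\|x^k\|\in[0,1]$. Orthonormalize $\hat x,x^1,x^2,\dots$. By (3.1) and the conditioning principle,

$$z^{k+1}+q=\sqrt{\nu_k}\Big(r_k\,\xi(z)+\sqrt{1-r_k^2}\;h^k\Big).\tag{4.3}$$

Here $h^k$ is a combination of $k$ independent standard Gaussian vectors, with a random coefficient vector of unit length. By (D1) and (D2), $d(\xi(z),h^k)\to0$ in probability. By (D3),

$$\nu_{k+1}=\Psi(\nu_k)+o(1),\qquad r_{k+1}=\Omega(v_*,\nu_k,r_k)+o(1).$$

We have $\nu_1\to\Psi(0)>0$. Since $\Psi$ is increasing, its iterates from $0$ increase to the smallest root $v_*$. Convexity and (3.10) give $1-\psi(r)\le u_*(1-r)$. Therefore

$$1-r_{k+1}\le u_*(1-r_k)+\varepsilon_k+o(1),$$

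where the $\varepsilon_k$ are deterministic and tend to zero as $k\to\infty$. For large fixed $k$, the pair $(\nu_k,r_k)$ is w.h.p. as close to $(v_*,1)$ as we wish. Comparing (4.3) with $z+q=\sqrt{v(z)}\,\xi(z)$ proves the lemma. □

**Theorem 4.4** *Let $\mathbb P(Q<0)>0$ and $\sigma<\sigma_c$, and let $v_*$ be the stable root. W.h.p. $\mathcal T_*$ contains exactly one fixed point $z$. It satisfies $\min_i|z_i|\ge n^{-4}$ and $\|z^k-z\|\le C\vartheta^k\sqrt n$ for all $k\ge1$.*

*Proof* Let $N$ be the number of fixed points in $\mathcal T_*$. By (3.2), (3.6) and Lemma 3.2,

$$\mathbb EN\ge\int_{\mathcal T_*}p(z)\,|1-\hat x^Tb|\,dz\to1.$$

Call a fixed point *good* if the conclusions of Lemmas 4.2 and 4.3 hold for it with the same $\eta$. Let $N_b$ count the fixed points in $\mathcal T_*$ that are not good. By (3.4) and Lemma 3.1(a), $\mathbb E_z(\det M_{SS})^2$ is bounded on $\mathcal T_*$. So (3.2) and the Cauchy–Schwarz inequality give $\mathbb EN_b\to0$.

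By (3.9), we can fix $\omega_1<1$ such that $\omega(z,z')>\omega_1$ implies $4\sigma\|x-x'\|\le\eta\sqrt n$ on $\mathcal T_*$. Two fixed points satisfy $z-z'=W(x-x')$. Hence, by Lemma 4.2, a good fixed point $z$ has $\omega(z,z')\le\omega_1$ for every other fixed point $z'\in\mathcal T_*$.

Let $N_f$ count the ordered pairs of fixed points in $\mathcal T_*$ with $\omega\le\omega_1$. We apply (3.3) with $\rho=1$. Under $\mathbb P_{z,z'}$, the rows of $W$ are independent with covariance at most $(\sigma^2/n)I$. The mean of $W$ has rank at most two, and its norm is bounded because $\omega\le\omega_1$. Both determinants therefore have bounded second moments by Lemma 3.1(a). Since $\psi(\omega)>\omega$ on $[0,1)$, Lemma 3.2(a) gives $\mathbb EN_f\to0$.

We have $N\le1_{\{N=1\}}+N_b+N_f$. Taking expectations gives $\mathbb P(N=1)\to1$. The fixed point is good w.h.p., which gives the convergence estimate.

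Finally, $\mathcal T_*$ is covered by $O(n)$ of the shells $v_{j-1}\le v(z)<v_j$ used in Proposition 3.3. On each of them, the event $\min_i|z_i|<n^{-4}$ has $p_j$-probability $O(n^{-3})$. The expected number of fixed points in $\mathcal T_*$ with this property is thus $O(n^{-2})$. □

**Remark 4.1** The algorithm uses neither $\sigma$ nor the sparsity level. It identifies the support in $O(n^2\log n)$ arithmetic operations. One linear system on that support then gives the exact solution.

## 5 Exponentially many solutions

Near an unstable root, the second moment method gives existence only with probability bounded away from zero. The next lemma closes this gap. It builds on the classical fact that a process with analytic covariance has analytic paths [5].

**Lemma 5.1** *Let $Y_n=Y_n(W)\ge0$ be square integrable, and put $K_n(\rho)=\mathbb E[Y_n(W)Y_n(W')]$, with $W'$ as in (3.3). Let $K$ be real analytic on an open interval containing $[0,1]$, with $K(0)>0$. Suppose that*

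$$K_n(\rho)\to K(\rho)\quad(0\le\rho<1),\qquad\limsup_nK_n(1)\le K(1).$$

*Then $Y_n\ge1/n$ w.h.p.*

*Proof* The Hermite expansion gives $K_n(\rho)=\sum_kc_{n,k}\rho^k$ with $c_{n,k}\ge0$. The same formula holds for negative correlations. By Vitali's theorem, $c_{n,k}\to c_k$, where $K(\rho)=\sum_kc_k\rho^k$ on $[0,1)$.

Monotone convergence gives $\sum_kc_k=K(1)$. The bound on $K_n(1)$ then implies $\sum_k|c_{n,k}-c_k|\to0$. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its radius of convergence. Since $K$ is analytic at $1$, the $c_k$ decay exponentially.

On the circle, with normalized measure, define

$$y_n(\theta)=Y_n(W\cos\theta+W''\sin\theta).$$

Then $\mathbb E[y_n(\theta)y_n(\theta')]=\sum_kc_{n,k}\cos^k(\theta-\theta')$. The Fourier coefficients of $\cos^k$ are nonnegative, sum to one, and vanish beyond order $k$. Hence

$$\mathbb E\sum_{|j|\ge J}|\hat y_n(j)|^2\le\sum_{k\ge J}c_{n,k}.$$

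It follows that the laws of the $y_n$ are tight in $L^2$.

Consider a subsequence that converges in law to $y$. By Fatou's lemma, $\mathbb E|\hat y(j)|^2$ decays exponentially, so $y$ is almost surely real analytic. It is therefore either identically zero or has finitely many zeros. Put $\pi_0=\mathbb P(y\equiv0)$.

Let $\chi_\varepsilon(t)=(1-|t|/\varepsilon)_+$. Along the subsequence,

$$\lim_{\varepsilon\to0}\lim_n\mathbb E\chi_\varepsilon(Y_n)=\lim_{\varepsilon\to0}\mathbb E\int\chi_\varepsilon(y(\theta))\,d\theta=\pi_0.$$

The variables $y_n(\theta)$ and $y_n(\theta+\pi/2)$ are independent. Therefore we also have

$$\lim_{\varepsilon\to0}\lim_n\big(\mathbb E\chi_\varepsilon(Y_n)\big)^2=\lim_{\varepsilon\to0}\mathbb E\int\chi_\varepsilon(y(\theta))\,\chi_\varepsilon\big(y(\theta+\tfrac\pi2)\big)\,d\theta=\pi_0.$$

Thus $\pi_0^2=\pi_0$. The variables $\int y_n$ are bounded in $L^2$, and their means tend to $\sqrt{K(0)}>0$. This rules out $\pi_0=1$, so $\pi_0=0$.

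Every subsequence therefore has a further subsequence along which $\mathbb P(Y_n<1/n)\to0$. □

**Theorem 5.2** *Let Assumption A hold and let $v_*$ be an unstable root. The number $N$ of fixed points in $\mathcal T_*$ satisfies*

$$\frac1n\log N\to\Sigma(u_*)\quad\text{in probability}.$$

*Proof* By (3.2), (3.5) and Lemma 3.2, $\mathbb EN\le e^{n(\Sigma(u_*)+o(1))}$. Markov's inequality gives the upper bound.

For the lower bound, fix $0<a<\Sigma(u_*)$ and set

$$Y_n=\sum_{z\in\mathrm{Fix}(W)\cap\mathcal T_*}\frac{1_{\{|\det M_{SS}|\ge e^{an}\}}}{|\det M_{SS}|}.$$

Then $N\ge e^{an}Y_n$ and $\mathbb EY_n\le\int_{\mathcal T_*}p=O(1)$. It suffices to verify the hypotheses of Lemma 5.1.

*The limit function.* By (3.10) and convexity, $\psi$ has exactly one fixed point $\omega_*$ in $[0,1)$. It satisfies $\omega_*>0$ and $\psi'(\omega_*)<1$. For $\rho\in[0,1]$, the function $\psi(\rho\omega)-\omega$ is convex in $\omega$, positive at $0$, and negative on $(\omega_*,1)$. It therefore has exactly one zero $\bar\omega(\rho)$ in $[0,1)$. Moreover,

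$$0<\bar\omega(\rho)\le\omega_*,\qquad\rho\,\psi'(\rho\bar\omega(\rho))\le\psi'(\omega_*)<1.$$

By the implicit function theorem,

$$K(\rho)=\frac1{(1-u_*)^2\big(1-\rho\,\psi'(\rho\bar\omega(\rho))\big)}$$

is positive and analytic on a neighborhood of $[0,1]$.

*Close pairs.* Choose $\beta>0$ with $\sum_{j\le\beta n}\binom nj\le e^{an/2}$. An index $i\in S\setminus S'$ satisfies $|z_i|=|x_i-x'_i|$, and similarly for $S'\setminus S$. By (3.9), we can fix $\omega_1\in(\omega_*,1)$ such that $\omega(z,z')>\omega_1$ implies $|S\triangle S'|\le\beta n$ on $\mathcal T_*$.

Each support carries at most one fixed point of $W'$, and its weight is at most $e^{-an}$. So for every $\rho\in[0,1]$, the pairs with $\omega>\omega_1$ contribute at most $e^{-an/2}\,\mathbb EY_n=o(1)$ to $K_n(\rho)$.

*Distant pairs.* The weights cancel the determinants in (3.3). The pairs with $\omega\le\omega_1$ thus contribute

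$$\iint_{\mathcal T_*\times\mathcal T_*,\ \omega\le\omega_1}p_\rho\;\mathbb P_{z,z'}\big(|\det M_{SS}|\ge e^{an},\ |\det M'_{S'S'}|\ge e^{an}\big)\,dz\,dz'.\tag{5.1}$$

This is at most $J_\rho$, which tends to $K(\rho)$ by Lemma 3.2(b). In particular, $\limsup K_n(1)\le K(1)$.

It remains to show that the probability in (5.1) tends to one uniformly when $\rho<1$. Under $\mathbb P_{z,z'}$ the rows of $W$ are independent. On $x^\perp$, their common covariance is

$$\frac{\sigma^2}{n}\Big(I+\frac{\rho^2}{1-\rho^2}\,ww^T\Big)^{-1},\qquad w=\hat x'-\omega\hat x,$$

and the mean of $W$ restricted to $x^\perp$ has rank at most one. In the notation of (3.4), we can therefore write

$$U^TM_{SS}V=A\Gamma.$$

Here $\Gamma$ is deterministic, $\Gamma-I$ has rank at most one, and $\det\Gamma\ge\sqrt{1-\rho^2}$. The matrix $A$ has independent entries of variance $\sigma^2/n$. Its mean differs from $U^TV$ by rank at most two, so Lemma 3.1(b) applies to it.

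By (3.6), $\|q_S\|/\|x\|\ge|1-\hat x^Tb|\to u_*-1>0$. Hence (3.4) gives $|\det M_{SS}|\ge e^{an}$ w.h.p., uniformly in the pair. The same holds for $M'$ by symmetry. Thus $K_n(\rho)\to K(\rho)$ for $\rho<1$, and Lemma 5.1 gives $N\ge e^{an}/n$ w.h.p. □

*Proof of Theorem 2.1* Every solution satisfies $Mx\ge-q$, so $\|M\|\,\|x\|\ge\|q_-\|$. We have $\|M\|\le1+3\sigma$ w.h.p., and $\|q_-\|^2/n\to\mathbb EQ_-^2>0$. Hence, for some $v_0>0$, w.h.p. all fixed points have $v(z)\ge v_0$.

Consider a fixed point with $u(z)\le1+n^{-1/2}$. In every case of the theorem $\sigma\ne\sqrt2$. By Proposition 3.3(a) and (3.8), the point is typical and $v(z)$ is within $o(1)$ of a root. That root cannot be unstable, since $u(z)=u_*+o(1)$.

If $\sigma<\sigma_c$, the point therefore lies in the set $\mathcal T_*$ of the stable root. Theorem 4.4 and (3.8) give (i), and Proposition 3.3(b) then gives (ii).

Part (iii) is Theorem 5.2 with $v_*=\tau_d^{-2}$.

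If $\sigma>\sigma_c$, there is no root, so no fixed point has $u(z)\le1+n^{-1/2}$. Together with Proposition 3.3(c), this gives (iv). □

## 6 Bimatrix games and Lotka–Volterra equilibria

Consider the symmetric bimatrix game $(A,A^T)$ with $A=W-I$. Consider also the Lotka–Volterra system

$$\dot x_i=x_i\big(1-x_i-\mu\bar x+(Wx)_i\big),\qquad\bar x=\frac1n\sum_jx_j,$$

with fixed mean competition $\mu\ge0$. A nonnegative equilibrium is *saturated* if no absent species has a positive growth rate. The saturated equilibria are the solutions of LCP$(-\mathbf 1,\,M+\frac\mu n\mathbf 1\mathbf 1^T)$.

Let $t$ be the unique real number with $\sigma^2\,\mathbb E(Z-t)_+^2=1$. It has the sign of $\sigma-\sqrt2$.

**Theorem 6.1** *Let $W$ be as in (1.2) and fix $\varepsilon>0$. The following statements hold w.h.p.*

(i) *If $\sigma<\sqrt2$, the game has exactly one symmetric equilibrium, and the Lotka–Volterra system has exactly one saturated equilibrium. Each has $(\Phi(-t)+o(1))n$ positive entries.*

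(ii) *If $\sigma>\sqrt2$, then $u_*=\sigma^2\Phi(-t)>1$ and the game has at least $e^{n(\Sigma(u_*)-\varepsilon)}$ symmetric equilibria. If also $\mu>t/\mathbb E(Z-t)_+$, the same lower bound holds for the saturated equilibria. Every symmetric or saturated equilibrium has more than $n/\sigma^2$ positive entries.*

*Proof* An equilibrium of either kind is a nonzero solution of LCP$(\lambda\mathbf 1,M)$ for some $\lambda$. For the game, $\lambda$ is the equilibrium payoff. For the Lotka–Volterra system, $\lambda=\mu\bar x-1$. Almost surely $\lambda\ne0$, because all principal submatrices of $M$ are nonsingular.

After rescaling, the symmetric equilibria correspond bijectively to the nonzero solutions $y$ of LCP$(-\mathbf 1,M)$ and LCP$(\mathbf 1,M)$. The saturated equilibria are the vectors

$$\frac{y}{1+\mu\bar y}\quad\text{with }y\in\mathrm{SOL}(-\mathbf 1,M),\qquad\frac{y}{\mu\bar y-1}\quad\text{with }y\in\mathrm{SOL}(\mathbf 1,M),\ \mu\bar y>1.$$

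By Theorem 2.1, LCP$(-\mathbf 1,M)$ has exactly one solution if $\sigma<\sqrt2$, with the stated support size. It has no solution if $\sigma>\sqrt2$.

A nonzero solution $y$ of LCP$(\mathbf 1,M)$ satisfies $M_{SS}y_S=-\mathbf 1_S$. Hence $y_S^TM_{SS}y_S<0$, which forces $\|W_{SS}\|>1$. By Lemma 4.1 with $j=1$, w.h.p. this requires $|S|\ge\beta n$ for a constant $\beta>0$. Then $\|M\|\,\|y\|\ge\sqrt{\beta n}$. So Proposition 3.3 applies to all such solutions, with $Q\equiv1$ and a suitable $v_0$.

If $\sigma<\sqrt2$, there is no root for $Q\equiv1$. By Proposition 3.3(a), (b) and (3.8), there is no nonzero solution. This proves (i).

If $\sigma>\sqrt2$, the only root for $Q\equiv1$ is $v_*=t^{-2}$. It is unstable by (2.1), since $H'<0$. Proposition 3.3(a) and (3.8) exclude supports of size at most $n/\sigma^2$. Theorem 5.2 gives the required number of solutions. By (D3), they satisfy $\bar y=\mathbb E(Z-t)_+/t+o(1)$, so $\mu\bar y>1$ under the stated condition on $\mu$. □

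## 7 Conclusions

For the Gaussian ensemble (1.2), under Assumption A and $\mathbb P(Q<0)>0$, we have located the threshold $\sigma_c$ for the existence of a solution with at most $n/\sigma^2$ nonzero entries. For $\sigma<\sigma_c$ with $\sigma\neq\sqrt2$, the projection iteration finds the global minimizer of (1.1) with high probability. It does so even when the problem is not monotone and has exponentially many other solutions. The same analysis proves the transition at $\sigma=\sqrt2$ for the games and Lotka–Volterra systems of Section 6.

Several questions remain open. We do not give the full picture at $\sigma=\sqrt2$ or $\sigma=\sigma_c$. When $\sigma>\sigma_c$ and $\mathbb EQ>0$, we do not decide whether denser solutions exist. The exponent in Theorem 5.2 is exact for typical solutions, but it is only a lower bound for all solutions. The proofs use independent Gaussian entries, and they do not cover the positive semidefinite test ensemble or the $\ell_{1/2}$ model of [17].
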